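# Compressive Sensing by Convolution from Arbitrary Output Samples

Claude

*Autonomous unpublished manuscript*

*Abstract*—Convolution with white noise permits $\ell_1$ recovery of an $n$-dimensional $S$-sparse signal from about $\mu^2S$ output samples, up to logarithms, where $\mu$ is the coherence between the sparsity basis and the Fourier basis. The sample locations must be fixed before the waveform is drawn. We find the cost of dropping this condition. For $S\ge2$, every real orthobasis and every real waveform with effective bandwidth of order $n$, $\ell_1$-minimization fails on some set of $c(Sn^2)^{1/3}$ samples. Conversely, for a given real orthobasis and a real Gaussian waveform, with probability $1-\delta$ all $S$-sparse signals are recovered from every set of $C(\mu^2Sn^2)^{1/3}\log^3(n/\delta)$ samples. An explicit basis, available when $\mu^2$ divides $n$, shows that this is sharp up to the logarithm. For complex data the corresponding order is $(\mu^2Sn)^{1/2}$. In contrast, almost surely every set of more than $(2S-1)\mu^2$ noiseless samples determines the signal, and this count is exact for the same basis.

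## I. INTRODUCTION

Let a signal be written as $x=\Psi\alpha$, where $\Psi$ is an orthobasis and $\alpha$ has at most $S$ nonzero entries. A convolution sensor filters $x$ with a waveform $h$ and keeps the outputs at a set $\Omega$ of $m$ locations. Let $H$ be the convolution matrix, let $U=H\Psi$, and let $U^\Omega$ consist of the rows of $U$ indexed by $\Omega$. The coefficients are estimated by solving

$$\min_\beta\|\beta\|_1\quad\text{s.t.}\quad U^\Omega\beta=U^\Omega\alpha. \tag{1.1}$$

Xiang, Li and Li [1] state that, for a white Gaussian waveform and a signal with random signs, any fixed $m\gtrsim\mu^2S\log^{3/2}(n/\delta)$ locations suffice with probability $1-\delta$. The attraction of this statement is that the locations need not be designed. It is natural to ask whether the word "fixed" can be removed, so that one waveform serves all sets of $m$ locations at once.

We show that it cannot, for white noise or for any other broadband waveform. We then determine, up to logarithmic factors, how many samples such a guarantee requires.

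### 1.1 White random convolution

Waveforms, bases and signals are either all real ($\mathbb K=\mathbb R$, $d=1$) or all complex ($\mathbb K=\mathbb C$, $d=2$). Put

$$\kappa=\frac d{d+2},$$

so that $\kappa=1/3$ for real data and $\kappa=1/2$ for complex data. Indices run over $\mathbb Z_n$, with $n\ge2$, and

$$(Hx)_i=\sum_jh_{i-j}x_j,\qquad \hat x(k)=(Fx)_k=\sum_jx_je^{-2\pi\mathrm ijk/n}.$$

The coherence is $\mu=\max_{k,t}|(F\Psi)_{kt}|\in[1,\sqrt n]$. A *Gaussian waveform* is a standard Gaussian vector in $\mathbb K^n=\mathbb R^{dn}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

The *effective bandwidth* of $h\neq0$ is

$$B(h)=\sum_k\frac{|\hat h(k)|^2}{|\hat h(k)|^2+\|h\|_2^2}. \tag{1.2}$$

A flat spectrum has $B(h)=n/2$. With probability at least $1-Ce^{-cn}$, a Gaussian waveform satisfies

$$n/2\le\|h\|_2^2\le4n,\qquad B(h)\ge cn. \tag{1.3}$$

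The first part is a chi-square bound. The second follows because the $\hat h(k)$ with $0<k<n/2$ are independent, and each has $|\hat h(k)|^2\ge n$ with probability at least $1/e$.

### 1.2 Arbitrary locations

Call $\Omega$ *bad* if some $S$-sparse $\alpha$ is not the unique solution of (1.1). Let $m^*=m^*(h,\Psi,S)$ be the largest size of a bad set. Thus every set of $m$ samples recovers every $S$-sparse signal exactly when $m>m^*$.

Our examples use the following *comb basis* $\Psi_q$, defined when $q$ divides $n$. Split $\mathbb Z_n$ into its residue classes modulo $n/q$. On each class choose a real orthobasis whose first vector, called a *comb*, has all $q$ entries equal to $q^{-1/2}$. Every basis vector is $q$-sparse and each comb has sum $\sqrt q$, so $\mu^2=q$. We take $\Psi_1=I$.

### 1.3 Main results

For arbitrary waveforms there is a deterministic obstruction.

**Theorem 1.1**: *Let $2\le S\le n$. For every nonzero $h\in\mathbb K^n$ and every orthobasis $\Psi$ of $\mathbb K^n$,*

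$$m^*\ge c\,B(h)\,(S/n)^\kappa .$$

When $B(h)$ is of order $n$, this has order $(Sn^2)^{1/3}$ for real data and $(Sn)^{1/2}$ for complex data. Taking $h$ to be an impulse gives these bounds for row sampling of every orthogonal or unitary matrix.

For Gaussian ensembles and bounded coherence, the obstruction is attained up to logarithms.

**Theorem 1.2**: *Fix an orthobasis $\Psi$ of coherence $\mu$. Let $1\le S\le n$, $0<\delta\le1/2$ and $L=\log(n/\delta)$. With probability at least $1-\delta$, a Gaussian waveform has the following property. For every $\Omega$ with*

$$m=|\Omega|\ge Cn\left(\frac{\mu^2SL^9}{n}\right)^{\kappa}, \tag{1.4}$$

*every $S$-sparse $\alpha$ is the unique solution of (1.1). Moreover, if $\|y-U^\Omega\alpha\|_2\le\nu$, every minimizer of $\|\beta\|_1$ subject to $\|y-U^\Omega\beta\|_2\le\nu$ satisfies*

$$\|\beta-\alpha\|_2\le C(n/m)^{1/d}\,\nu/\sqrt m. \tag{1.5}$$

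The power of $\mu$ in (1.4) is also necessary, even for a single signal chosen in advance.

**Theorem 1.3**: *Let $q$ divide $n$ and let $\Psi=\Psi_q$, so that $\mu^2=q$. Fix $\alpha$ with exactly $S\ge1$ nonzero entries, all of them coefficients of combs. For a Gaussian waveform, with probability at least $1-C(\mu^2S/n)^{1-\kappa}$, there is a set $\Omega$ with*

$$|\Omega|\ge cn(\mu^2S/n)^\kappa$$

*for which $\alpha$ is not a solution of (1.1).*

If any decoder is allowed, far fewer noiseless samples suffice, and the worst-case count is exact.

**Theorem 1.4**: *Fix an orthobasis of coherence $\mu$ and let $2\le 2S\le n$. For a Gaussian waveform, almost surely $U^\Omega$ is injective on $S$-sparse vectors for every $\Omega$ with*

$$|\Omega|>(2S-1)\mu^2 .$$

*If $\Psi=\Psi_q$ and $2S\le n/q$, there is a fixed set of exactly $(2S-1)\mu^2$ locations on which injectivity fails for every waveform.*

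### 1.4 Related works

For locations fixed in advance, restricted isometry bounds for random convolution were proved by Rauhut, Romberg and Tropp [2]. Krahmer, Mendelson and Rauhut [3] improved them to $S\log^2S\log^2n$ samples, and Zhang, Gan, Sun and Ling [4] treated general bases through their coherence. Mendelson, Rauhut and Ward [5] used small-ball estimates for random locations. In all these works $\Omega$ is independent of $h$. Our proofs do not use the theorems of [1].

Locations chosen after the matrix have been studied mainly for independent entries. Davenport, Laska, Boufounos and Baraniuk [6] allow a small fraction of the rows of a Gaussian matrix to be erased, and Voroninski and Xu [7] allow one half. The closest work is that of Han and Xu [8], who allow any erasure ratio below one. Their lower isometry bound on sparse vectors, and their sufficient condition for it, already involve the cube of the surviving fraction. They name circulant matrices as a case for further study.

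A cubic law also appears in the work of Dirksen, Mendelson and Stollenwerk [9] on Gaussian hyperplane tessellations. Their lower bound alters the smallest coordinates of a Gaussian image by a small perturbation of the input, and our lower bounds share this mechanism.

Our results go beyond these in two ways. Theorem 1.1 uses no randomness, so it cannot be avoided by designing a better broadband waveform or a better basis. Theorem 1.2 allows the surviving fraction to be polynomially small, although the matrix contains only $n$ random numbers. To our knowledge neither statement was known, nor was the exact count in Theorem 1.4.

We borrow several tools. Lemma 3.1 is a volume sampling argument in the spirit of [10]. Lemma 3.2 is Maurey's entropy estimate, as used in [11]. The martingale in Section 3.2 is the Gaussian case of stochastic localization [12]. Theorem 1.4 rests on matroid intersection [13].

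## II. APPLICATIONS

The results matter when the usable samples depend on the waveform. We give two idealized examples.

### 2.1 Coded aperture

If saturated pixels are discarded, as discussed in [6], the surviving set depends on both the mask and the scene. A theorem for fixed locations does not cover this, whereas Theorem 1.2 covers every rule for discarding samples. The proofs of Theorems 1.1 and 1.2 apply unchanged to two-dimensional circular convolution. Condition (1.4) is informative only when $\mu^2S\ll n$, as for scenes that are sparse in the pixel basis.

### 2.2 Radar

A coherent radar records complex samples. Take a scene with a bounded number $S\ge2$ of point targets on the grid, and an interferer who knows the waveform and chooses which samples to destroy. With a complex Gaussian waveform, any $n^{1/2}$ surviving samples suffice, up to logarithms. A real broadband system needs order $n^{2/3}$ for the same guarantee.

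## III. THEORY

### 3.1 Construction of bad sampling sets

We first find a sparse vector with many small outputs. We then reproduce a portion of these outputs exactly with a vector of smaller $\ell_1$ norm. The following lemma performs the second step.

**Lemma 3.1**: *Let $h\ne0$, let $z\in\mathbb K^n$, and let $\Omega_0\subset\mathbb Z_n$ satisfy $|\Omega_0|B(h)/n\ge8$. Then there are $\Omega\subset\Omega_0$ and $w\in\mathbb K^n$ such that*

$$|\Omega|\ge\frac{|\Omega_0|B(h)}{2n},\qquad U^\Omega w=U^\Omega z,\qquad \|w\|_1^2\le\frac{3n\,\|U^{\Omega_0}z\|_2^2}{\|h\|_2^2}.$$

**Proof**

Let $\Gamma=UU^*/\|h\|_2^2=HH^*/\|h\|_2^2$, let $G$ be its principal submatrix on $\Omega_0$, and let $b=U^{\Omega_0}z$. Write $G_\Omega$ for principal submatrices of $G$. Draw $\Omega\subset\Omega_0$ with probability $\det G_\Omega/\det(I+G)$.

The generating function of $|\Omega|$ is $\det(I+tG)/\det(I+G)$. Hence $|\Omega|$ is distributed as a sum of independent Bernoulli variables with total mean $\operatorname{tr}\phi(G)$, where $\phi(x)=x/(1+x)$.

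For a unit eigenvector $u$ of $G$, extended by zero, concavity gives $\phi(u^*\Gamma u)\ge u^*\phi(\Gamma)u$. The circulant matrix $\phi(\Gamma)$ has constant diagonal $B(h)/n$. Summing over an eigenbasis gives

$$E|\Omega|\ge|\Omega_0|B(h)/n\ge8 .$$

The variance is at most the mean, so Chebyshev's inequality gives $|\Omega|\ge E|\Omega|/2$ with probability at least $1/2$.

Next, the matrix determinant lemma gives

$$\sum_{\det G_\Omega>0}\det G_\Omega\,\bigl(1+b_\Omega^*G_\Omega^{-1}b_\Omega\bigr)\le\sum_\Omega\det(G+bb^*)_\Omega=\det(I+G+bb^*).$$

The right side is at most $\det(I+G)(1+\|b\|_2^2)$. Therefore $E\,b_\Omega^*G_\Omega^{-1}b_\Omega\le\|b\|_2^2$, and $b_\Omega^*G_\Omega^{-1}b_\Omega\le3\|b\|_2^2$ with probability at least $2/3$.

Choose $\Omega$ with both properties. The least-norm solution of $U^\Omega w=b_\Omega$ has $\|w\|_2^2=b_\Omega^*G_\Omega^{-1}b_\Omega/\|h\|_2^2$. Finally, $\|w\|_1^2\le n\|w\|_2^2$. ∎

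**Proof of Theorem 1.1**

Normalize $\|h\|_2^2=n$, so that $\|U\|_F^2=n^2$. Let $T$ index the $S$ shortest columns of $U$. Then $\|U_T\|_F^2\le Sn$, so at least $n/2$ rows of $U_T$ have norm at most $\sqrt{2S}$.

Let $z$ be standard Gaussian in $\mathbb K^T$ and let $0<\varepsilon\le1$. For such a row $i$, write $(Uz)_i=r\zeta$, where $0\le r\le\sqrt{2S}$ and $\zeta=u^*z$ for a unit vector $u$. The vector $z'=z-\zeta u$ is symmetric and independent of $\zeta$. Since $S\ge2$,

$$E\|z'\|_1=E|\zeta|\sum_{t\in T}\sqrt{1-|u_t|^2}\ge(S-1)E|\zeta|\ge cS,\qquad E\|z'\|_1^2\le dS^2 .$$

By the Paley–Zygmund inequality, $\|z'\|_1\ge c_1S$ with probability at least $c$. At least one of the vectors $\zeta u\pm z'$ has $\ell_1$ norm at least $\|z'\|_1$. So $\Pr(\|z\|_1\ge c_1S\mid\zeta)\ge c/2$, and

$$\Pr\bigl(|(Uz)_i|\le\varepsilon\sqrt S,\ \|z\|_1\ge c_1S\bigr)\ge c\,\varepsilon^d .$$

Summing over these rows, we find a vector $z$ supported on $T$ with

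$$\|z\|_1\ge c_1S,\qquad \#\{i:|(Uz)_i|\le\varepsilon\sqrt S\}\ge c_2\varepsilon^dn. \tag{3.1}$$

Take $\varepsilon=c_3(S/n)^{1/(d+2)}$, and let $\Omega_0$ consist of $N=\lceil c_2\varepsilon^dn\rceil$ of these indices. Then

$$\|U^{\Omega_0}z\|_2^2\le N\varepsilon^2S\le(c_2c_3^{d+2}+c_3^2)S^2. \tag{3.2}$$

Fix $c_3$ so small that the right side is less than $c_1^2S^2/3$.

If $NB(h)/n\ge8$, Lemma 3.1 gives a set of size at least $NB(h)/(2n)$ on which $z$ has the same samples as a vector $w$ with $\|w\|_1<\|z\|_1$. This set is bad. Otherwise we use $m^*\ge1$, which holds because any single row annihilates a nonzero 2-sparse vector. In both cases

$$m^*\ge NB(h)/(8n)\ge cB(h)(S/n)^\kappa.\qquad∎$$

**Proof of Theorem 1.3**

First let $q=1$. By enlarging $C$ we may assume that $S/n$ is smaller than any given absolute constant. Put $z_t=\alpha_t/|\alpha_t|$ on the support of $\alpha$, and $z_t=0$ elsewhere. Let $X=Hz/\sqrt S$ and $Q=\#\{i:|X_i|\le\varepsilon\}$, where $\varepsilon=c_3(S/n)^{1/(d+2)}$. Each $X_i$ is standard Gaussian in $\mathbb K$, so $EQ\ge2c_2\varepsilon^dn$ for an absolute constant $c_2$.

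We claim that $\operatorname{Var}Q\le S\,EQ$. Observing $X_i$ amounts to observing $P_ih$ for an orthogonal projection $P_i$ of real rank $d$, and

$$\sum_iP_i\preceq(\|\hat z\|_\infty^2/S)I\preceq SI.$$

The conditional expectation $E_i=E(\,\cdot\mid X_i)$ acts on the Wiener chaos of order $l\ge1$ as $P_i^{\otimes l}$, and $P_i^{\otimes l}\preceq P_i\otimes I^{\otimes(l-1)}$. Thus $\sum_iE_i\preceq SI$ on centered random variables. Write $Q_0=Q-EQ=\sum_i\chi_i$, where $\chi_i$ is the centered indicator of $\{|X_i|\le\varepsilon\}$. Then

$$EQ_0^2=\sum_iE(\chi_i\,E_iQ_0)\le\Bigl(\sum_iE\chi_i^2\Bigr)^{1/2}\bigl(S\,EQ_0^2\bigr)^{1/2}.$$

Since $\sum_iE\chi_i^2\le EQ$, the claim follows.

By Chebyshev's inequality, both $Q\ge c_2\varepsilon^dn$ and (1.3) hold with probability at least $1-C(S/n)^{1-\kappa}$. On this event, let $\Omega_0$ consist of $N=\lceil c_2\varepsilon^dn\rceil$ indices counted by $Q$. Then (3.2) holds, and $NB(h)/n\ge cS(n/S)^{1-\kappa}\ge8$.

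For small $c_3$, Lemma 3.1 gives $|\Omega|\ge cn(S/n)^\kappa$ and a vector $w$ with $U^\Omega w=U^\Omega z$ and $\|w\|_1<S$. For small $\tau>0$, the vector $\alpha-\tau z+\tau w$ is feasible in (1.1), and

$$\|\alpha-\tau z+\tau w\|_1\le\|\alpha\|_1-\tau S+\tau\|w\|_1<\|\alpha\|_1 .$$

For general $q$, let $n'=n/q$ and $h'_j=q^{-1/2}\sum_{i\equiv j\ (\mathrm{mod}\ n')}h_i$. This is a Gaussian waveform of length $n'$. If $\beta$ is supported on the combs and is regarded as a vector in $\mathbb K^{n'}$, then

$$(U\beta)_i=(h'*\beta)_{i\bmod n'}. \tag{3.3}$$

Apply the case $q=1$ to $h'$, and take the preimage in $\mathbb Z_n$ of the resulting set. It has at least $cqn'(S/n')^\kappa=cn(qS/n)^\kappa$ elements. By (3.3), the same competitor is feasible. ∎

### 3.2 A uniform small-ball estimate

We now show that no approximately sparse unit vector has too many outputs near zero. A single net is too crude for this. A vector with a peaked spectrum has strongly correlated outputs, and its tail bound cannot pay for a fine net. We therefore reveal the output gradually, through decreasing amounts of noise. At each stage the conditional fluctuations are small enough to pay for the net needed at that stage.

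Let $\Lambda=2\mu\sqrt S$, let $L=\log(n/\delta)>1$, and define

$$\mathcal A=\{F\Psi v:\ v\in\mathbb K^n,\ \|v\|_2=1,\ \|v\|_1\le2\sqrt S\}.$$

For the spectrum $f$ of a vector in $\mathbb K^n$, write $\|f\|_{L^2}^2=n^{-1}\sum_k|f(k)|^2$, and let $M_f$ denote convolution with that vector. Then $\|M_f\|=\|f\|_\infty$. If $g$ is standard Gaussian, each entry of $M_fg$ has law $N(0,\|f\|_{L^2}^2I_d)$. For $f=F\Psi v\in\mathcal A$,

$$Uv=M_fh,\qquad\|f\|_{L^2}=1,\qquad\|f\|_\infty\le\Lambda .$$

In the real case, every spectrum used as a multiplier below satisfies $f(-k)=\overline{f(k)}$, so $M_f$ is real.

We use Gaussian concentration [14] in the following form. An $\ell$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $\ell u$ with probability at most $e^{-u^2/2}$. The same holds with a median in place of the mean.

**Lemma 3.2**: *For $r>0$, every nonempty subset of $\mathcal A$ contains an $r$-net of itself, in the norm $\|\cdot\|_\infty$, with at most $\exp(C\Lambda^2L^2/r^2)$ points.*

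**Proof**

One point suffices if $r\ge2\Lambda$. Otherwise, each admissible $v$ is the mean of a random vector with values among $\pm\sqrt{8S}\,e_t$ and $\pm\mathrm i\sqrt{8S}\,e_t$. The images of these values under $F\Psi$ are bounded by $\sqrt2\Lambda$. By Hoeffding's inequality and a union bound over frequencies, some average of $l=\lceil C\Lambda^2L/r^2\rceil$ such images is within $r/2$ of $F\Psi v$. Thus $(4n)^l$ balls of radius $r/2$ cover $\mathcal A$. Choose a point of the subset in each ball that meets it. ∎

The next lemma splits an approximation error into a uniformly small part and a part of small energy.

**Lemma 3.3**: *Suppose $\Lambda^2\le n$. Let $p:\mathbb C\to\mathbb C$ be 3-Lipschitz, with $|p(z)|\le|z|$ and $p(\bar z)=\overline{p(z)}$, and apply it to spectra entrywise. Let $g$ be standard Gaussian. With probability at least $1-e^{-10L}$, for every $b=p(f)-p(f')$ with $f,f'\in\mathcal A$ we can write*

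$$M_bg=u+u',\qquad\|u\|_\infty\le CL^{3/2}\|b\|_{L^2},\qquad\|u'\|_2\le C\Lambda L^2 .$$

**Proof**

Let $r_l=2^{1-l}\Lambda$ for $0\le l\le l_0$, where $l_0\le CL$ is the first index with $r_{l_0}\le n^{-1/2}$. By Lemma 3.2, the set of all such $b$ contains an $r_l$-net with at most $\exp(C\Lambda^2L^2/r_l^2)$ points. Let $\pi_l$ be a net point within $r_l$ of $b$, and shrink it entrywise:

$$b_l=\pi_l\,(1-r_l/|\pi_l|)_+ .$$

Then $b_0=0$, $|b_l|\le|b|$ entrywise, and $\|b-b_l\|_\infty\le2r_l$. The increment $\Delta=b_l-b_{l-1}$ therefore satisfies

$$\|\Delta\|_{L^2}\le2\|b\|_{L^2},\qquad\|\Delta\|_\infty\le6r_l,$$

and it takes at most $\exp(C\Lambda^2L^2/r_l^2)$ values.

For a fixed $\Delta$, consider the Euclidean distance from $M_\Delta g$ to the set $\{u:\|u\|_\infty\le C\sqrt L\|\Delta\|_{L^2}\}$. It is $6r_l$-Lipschitz in $g$, and it vanishes with probability at least $1/2$. So it exceeds $C'\Lambda L$ with probability at most $\exp(-C'^2\Lambda^2L^2/(72r_l^2))$.

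For large $C'$, a union bound shows that with probability at least $1-e^{-10L}$ all these distances are at most $C'\Lambda L$, and also $\|g\|_2\le C\sqrt{nL}$. Add the resulting decompositions of the $l_0$ increments. The remainder has $\|M_{b-b_{l_0}}g\|_2\le C\sqrt L$ and is included in $u'$. ∎

To measure how the entries of $a\in\mathbb K^n$ cluster at scale $\sigma$, define

$$D_\sigma(a,t)=\Bigl(\frac1{n\sigma^d}\sum_ie^{-|a_i-t|^2/(2\sigma^2)}\Bigr)^{1/2},\qquad D_\sigma(a)=\sup_{t\in\mathbb K}D_\sigma(a,t).$$

**Lemma 3.4**: *The following hold for all $\sigma,\sigma'>0$.*

*(i) Both $D_\sigma(a,t)$ and $D_\sigma(a)$ are $(n\sigma^{d+2})^{-1/2}$-Lipschitz in $a$ for the Euclidean norm.*

*(ii) If each entry of a random vector $\xi$ has law $N(0,\rho^2I_d)$, then $E\,D_\sigma(a+\xi,t)^2=D_{\sqrt{\sigma^2+\rho^2}}(a,t)^2$.*

*(iii) $D_{\sigma'}(a)\le\max(1,\sigma/\sigma')\,D_\sigma(a)$.*

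*(iv) $D_\sigma(a+u)\le e^{\|u\|_\infty/\sigma}D_\sigma(a)$.*

**Proof**

Part (i) holds because $x\mapsto e^{-|x|^2/(4\sigma^2)}$ is $1/\sigma$-Lipschitz. Part (ii) is the convolution rule for Gaussian densities.

Taking all entries of $\xi$ equal in (ii) shows that $D_\sigma(a)$ is nonincreasing in $\sigma$. Since $\sigma^{d/2}D_\sigma(a)$ is nondecreasing and $d\le2$, (iii) follows.

For (iv), let $\gamma=\|u\|_\infty/\sigma>0$. For $x\in\mathbb K$,

$$|x+u_i|^2\ge\frac{|x|^2}{1+\gamma}-\frac{|u_i|^2}{\gamma}\ge\frac{|x|^2}{1+\gamma}-\gamma\sigma^2 .$$

Hence $D_\sigma(a+u)^2\le e^{\gamma/2}(1+\gamma)^{d/2}D_{\sigma\sqrt{1+\gamma}}(a)^2\le e^{2\gamma}D_\sigma(a)^2$. ∎

**Theorem 3.5**: *Let $h$ be Gaussian and put $\varepsilon=(\Lambda^2L^9/n)^{1/(d+2)}$. With probability at least $1-\delta$, for all $f\in\mathcal A$, $t\in\mathbb K$ and $r\ge\varepsilon$,*

$$\#\{i:|(M_fh)_i-t|\le r\}\le C_0\,nr^d, \tag{3.4}$$

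*where $C_0$ is an absolute constant.*

**Proof**

The claim is trivial if $\varepsilon>1$. We may therefore assume $n^{-1/3}\le\varepsilon\le1$, which implies $\Lambda^2\le n$. A ball of radius $r\ge\varepsilon$ is covered by $C(r/\varepsilon)^d$ balls of radius $\varepsilon$, so it suffices to treat $r=\varepsilon$. For $\sigma\ge\varepsilon$, the Lipschitz constant in Lemma 3.4(i) is at most $(\Lambda L^{9/2})^{-1}$.

*Step 1: revealing the output.* Let $\lambda_j=2^{-j}\Lambda$, and let $J$ be the first index with $\lambda_J\le n^{-1/2}$. Then $J+1\le3L$. Let $W$ be a standard Brownian motion in $\mathbb K^n$, independent of $h$. Put $g_j=W(\lambda_j^2)/\lambda_j$, which is standard Gaussian. For $0\le j\le J$ define

$$w_j(z)=\frac{|z|^2}{|z|^2+\lambda_j^2},\qquad p_j(z)=zw_j(z),\qquad\tilde p_j(z)=\lambda_jw_j(z),\qquad s_j(z)=\lambda_j^2w_j(z).$$

Fix $f\in\mathcal A$, and let $X=M_fh$ and $Y_j=X+W(\lambda_j^2)$. The Wiener estimate of $X$ from $Y_j$ is

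$$a_j(f)=M_{w_j(f)}Y_j=M_{p_j(f)}h+M_{\tilde p_j(f)}g_j .$$

Set $a_{-1}=0$ and $s_{-1}(z)=|z|^2$.

Multiplying spectra shows that $X-a_j$ has covariance $M_{s_j(f)}$ and is uncorrelated with $Y_j$. It is also independent of the increments of $W$ after time $\lambda_j^2$. All these vectors are jointly Gaussian, so $X-a_j$ is independent of $(Y_0,\dots,Y_j)$. It follows that, for $0\le j\le J$,

$$a_j-a_{j-1}\ \text{ is independent of }a_{j-1}\text{ and has covariance }M_{s_{j-1}(f)-s_j(f)}\preceq\lambda_{j-1}^2I. \tag{3.5}$$

For $-1\le j\le J$ define

$$\sigma_j(f)^2=\varepsilon^2+\frac1n\sum_ks_j(f(k)),\qquad Z_j(f)=D_{\sigma_j(f)}\bigl(a_j(f)\bigr).$$

The numbers $\sigma_j(f)$ are deterministic and lie in $[\varepsilon,\sqrt2]$. Also $Z_{-1}(f)=(1+\varepsilon^2)^{-d/4}\le1$ for every $f$.

We work on the event that $\|h\|_2$ and all $\|g_j\|_2$ are at most $C\sqrt{nL}$, and that the conclusion of Lemma 3.3 holds for all pairs $(p_j,h)$ and $(\tilde p_j,g_j)$. That lemma applies because the real derivatives of $p_j$ and $\tilde p_j$ at $z$ have norm at most

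$$3\min(1,|z|/\lambda_j). \tag{3.6}$$

*Step 2: passing to a net.* Fix $0\le j\le J$. Partition $\mathcal A$ into at most $CL^4$ classes, on each of which $\sigma_{j-1}$ and $\sigma_j$ vary by a factor of at most $e^{1/L}$. Take an $L^{-5/2}\lambda_j$-net inside each class. By Lemma 3.2, the union $\mathcal N_j$ of these nets can be chosen with

$$\log|\mathcal N_j|\le C4^jL^7. \tag{3.7}$$

Let $f'\in\mathcal N_j$ approximate $f$ within its class, and let $l\in\{j-1,j\}$ with $l\ge0$. Since $\min(|z|,\lambda_l)^2\le2s_l(z)$, the bound (3.6) gives, entrywise,

$$|p_l(f)-p_l(f')|+|\tilde p_l(f)-\tilde p_l(f')|\le CL^{-5/2}\Bigl(\sqrt{s_l(f)}+\sqrt{s_l(f')}\Bigr).$$

Both differences thus have $L^2$ norm at most $CL^{-5/2}\sigma_l(f)$. By Lemma 3.3,

$$a_l(f)-a_l(f')=u+u',\qquad\|u\|_\infty\le C\sigma_l(f)/L,\qquad\|u'\|_2\le C\Lambda L^2 .$$

Parts (i), (iii) and (iv) of Lemma 3.4 now give

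$$Z_l(f)\le e^{C/L}Z_l(f')+C/L,\qquad Z_l(f')\le e^{C/L}Z_l(f)+C/L. \tag{3.8}$$

These inequalities are trivial for $l=-1$.

*Step 3: one stage on the net.* Fix $f'\in\mathcal N_j$ and $t\in\mathbb K$. In this step $a_j$ and $\sigma_j$ are evaluated at $f'$. Condition on $a_{j-1}$ alone.

By (3.5), each entry of $a_j-a_{j-1}$ has law $N(0,(\sigma_{j-1}^2-\sigma_j^2)I_d)$. By Lemma 3.4(ii) and Jensen's inequality, the conditional mean of $D_{\sigma_j}(a_j,t)$ is at most $Z_{j-1}(f')$. By (3.5) again, this variable is conditionally a Lipschitz function of a standard Gaussian vector, with constant at most

$$\lambda_{j-1}(\Lambda L^{9/2})^{-1}=2^{1-j}L^{-9/2}.$$

Consequently

$$\Pr\bigl(D_{\sigma_j}(a_j,t)>Z_{j-1}(f')+C'/L\bigr)\le\exp\bigl(-C'^2\,4^jL^7/8\bigr). \tag{3.9}$$

On the event of Step 1, the Cauchy–Schwarz inequality gives $\|a_j\|_\infty\le\|h\|_2+\|g_j\|_2\le C\sqrt{nL}$. The supremum over $t$ may be restricted to the ball of this radius, because projecting $t$ onto the ball brings it closer to every entry. Take an $n^{-1/2}$-net of the ball with at most $e^{CL}$ points. By Lemma 3.4(i), moving $t$ to this net changes $D_{\sigma_j}(a_j,t)$ by at most $1/L$.

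For large $C'$, combine (3.7) and (3.9) in a union bound. Outside a further event of probability at most $e^{-10L}$,

$$Z_j(f')\le Z_{j-1}(f')+C/L\qquad\text{for all }f'\in\mathcal N_j. \tag{3.10}$$

*Step 4: iteration.* We have excluded at most $4(J+1)+1\le13L$ events, each of probability at most $e^{-10L}$. Their total probability is less than $\delta$. Outside them, (3.8) and (3.10) give

$$Z_j(f)\le e^{C/L}Z_{j-1}(f)+C/L\qquad(f\in\mathcal A,\ 0\le j\le J).$$

Since $J+1\le3L$, we obtain $Z_J(f)\le C$.

The multipliers $f-p_J(f)$ and $\tilde p_J(f)$ are bounded by $\lambda_J$, so $\|M_fh-a_J(f)\|_2\le C\sqrt L$. Lemma 3.4(i) gives $D_{\sigma_J(f)}(M_fh)\le C$. Also $\varepsilon^2\le\sigma_J(f)^2\le\varepsilon^2+1/n\le2\varepsilon^2$. Each entry within $\varepsilon$ of $t$ contributes at least $e^{-1/2}$ to the sum defining $D_{\sigma_J(f)}(M_fh,t)$. There are therefore at most $Cn\varepsilon^d$ such entries. This conclusion involves only $h$, so the theorem is proved. ∎

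### 3.3 Recovery for Gaussian ensembles

**Proof of Theorem 1.2**

Assume (3.4) and put $r=(m/(2C_0n))^{1/d}$. Condition (1.4) ensures $r\ge\varepsilon$. If $\|v\|_2=1$ and $\|v\|_1\le2\sqrt S$, then at most $m/2$ entries of $Uv$ have modulus at most $r$. Hence, for every $\Omega$ of size $m$,

$$\|U^\Omega v\|_2\ge r\sqrt{m/2}\,\|v\|_2\qquad\text{whenever }\|v\|_1\le2\sqrt S\|v\|_2. \tag{3.11}$$

Let $\beta$ be a minimizer, let $v=\beta-\alpha$, and let $T$ be the support of $\alpha$. From $\|\beta\|_1\le\|\alpha\|_1$ we get $\|v_{T^c}\|_1\le\|v_T\|_1$, and so $\|v\|_1\le2\sqrt S\|v\|_2$. Since $\|U^\Omega v\|_2\le2\nu$, (3.11) gives (1.5). The case $\nu=0$ is exact recovery. ∎

The noise factor in (1.5) has the right order for every decoder. Indeed, let $S\ge2$ and $m\le c_2n$, and suppose that $\|h\|_2^2$ is of order $n$. Then (3.1) supplies a nonzero $S$-sparse $z$ and $m$ locations with $\|U^\Omega z\|_2\le C\sqrt m\,(m/n)^{1/d}\|z\|_2$. At this noise level, $z$ and $-z$ can produce the same data.

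### 3.4 Identifiability

Edmonds' theorem [13] concerns two matroids on a finite set, with rank functions $r_1$ and $r_2$. It states that the largest common independent set has size $\min_A\bigl(r_1(A)+r_2(A^c)\bigr)$.

**Proof of Theorem 1.4**

Fix $\Omega$ of size $m>(2S-1)\mu^2$ and $T$ of size $2S$. Write

$$U_T^\Omega=V\operatorname{diag}(\hat h)R,\qquad V=n^{-1/2}(F^*)^\Omega,\qquad R=n^{-1/2}F\Psi_T .$$

The rows of $V$ are orthonormal, as are the columns of $R$. The columns of $V$ and the rows of $R$ define two matroids on the set of frequencies.

Let $A$ be a set of frequencies, and suppose $\operatorname{rank}R^{A^c}=2S-l$ with $l\ge1$. Then $R^A$ is an isometry on the $l$-dimensional kernel of $R^{A^c}$, so

$$l\le\|R^A\|_F^2\le2S\mu^2|A|/n .$$

Since $\|V_A\|\le1$ and $l\le2S$,

$$\operatorname{rank}V_A\ge\|V_A\|_F^2=\frac{m|A|}n\ge\frac{ml}{2S\mu^2}>l-\frac l{2S}\ge l-1 .$$

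Thus $\operatorname{rank}V_A+\operatorname{rank}R^{A^c}\ge2S$ for every $A$.

By Edmonds' theorem, some set $A$ of $2S$ frequencies is independent in both matroids. The complex waveform with $\hat h=1_A$ makes $U_T^\Omega=V_AR^A$ injective. Hence some maximal minor of $U_T^\Omega$ is a nonzero polynomial in the entries of $h$. Its zero set has measure zero in both $\mathbb R^n$ and $\mathbb C^n$. There are finitely many pairs $(\Omega,T)$, which proves the first assertion.

For the second, let $\Omega$ be a union of $2S-1$ residue classes modulo $n/q$. By (3.3), which holds for every waveform, $U^\Omega$ has rank at most $2S-1$ on the span of any $2S$ combs. It therefore annihilates a nonzero difference of two $S$-sparse vectors. ∎

### 3.5 Bernoulli and narrowband waveforms

Two consequences of known facts show that the hypotheses on the waveform matter.

Theorem 1.2 does not extend to the symmetrical Bernoulli ensemble, by the pigeonhole argument of [7, Remark 2.3]. Let $\Psi=I$ and $h\in\{\pm1\}^n$. One of the vectors $H(e_0\pm e_1)$ vanishes at half of the locations or more. So $m^*\ge n/2$ for $S\ge2$.

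Theorem 1.1 is false if $B(h)$ is replaced by $n$. Let $n$ be prime and $\Psi=I$. By [11], there is a symmetric set $A$ of $O(S\log^Cn)$ frequencies from which $\ell_1$-minimization recovers all $S$-sparse vectors. Take $\hat h=1_A$. All minors of $F$ are nonzero by Chebotarev's theorem [15], so any $|A|$ output samples determine $\hat x$ on $A$. Hence $m^*<|A|$.

## IV. CONCLUSION

The guarantee of [1] for fixed locations does not extend to all locations at once. For Gaussian waveforms and the worst basis of coherence $\mu$, with $\mu^2$ dividing $n$ and $\mu^2S\ll n$, the requirement for $\ell_1$ recovery rises from about $\mu^2S$ samples to about $(\mu^2Sn^2)^{1/3}$ for real data and $(\mu^2Sn)^{1/2}$ for complex data. For $S\ge2$, no broadband waveform improves the powers of $S$ and $n$.

Our upper and lower bounds differ by a factor $\log^3(n/\delta)$ in the real case and $\log^{9/2}(n/\delta)$ in the complex case, and we have not closed this gap. We also do not know whether the power of $\mu$ can be lowered for prime $n$, where no comb basis of intermediate coherence exists.

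## References

[1] Y. Xiang, L. Li, and F. Li, "Compressive sensing by white random convolution," arXiv:0909.2737, 2009.

[2] H. Rauhut, J. Romberg, and J. A. Tropp, "Restricted isometries for partial random circulant matrices," *Appl. Comput. Harmon. Anal.*, 32, 2012.

[3] F. Krahmer, S. Mendelson, and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Comm. Pure Appl. Math.*, 67, 2014.

[4] P. Zhang, L. Gan, S. Sun, and C. Ling, "Modulated unit-norm tight frames for compressed sensing," arXiv:1411.7630, 2014.

[5] S. Mendelson, H. Rauhut, and R. Ward, "Improved bounds for sparse recovery from subsampled random convolutions," *Ann. Appl. Probab.*, 28, 2018.

[6] M. A. Davenport, J. N. Laska, P. T. Boufounos, and R. G. Baraniuk, "A simple proof that random matrices are democratic," arXiv:0911.0736, 2009.

[7] V. Voroninski and Z. Xu, "A strong restricted isometry property, with an application to phaseless compressed sensing," arXiv:1404.3811, 2014.

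[8] B. Han and Z. Xu, "Robustness properties of dimensionality reduction with Gaussian random matrices," arXiv:1501.01695, 2015.

[9] S. Dirksen, S. Mendelson, and A. Stollenwerk, "Sharp estimates on random hyperplane tessellations," *SIAM J. Math. Data Sci.*, 4, 2022.

[10] H. Avron and C. Boutsidis, "Faster subset selection for matrices and applications," *SIAM J. Matrix Anal. Appl.*, 34, 2013.

[11] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.*, 61, 2008.

[12] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, 23, 2013.

[13] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970.

[14] M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, 2001.

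[15] T. Tao, "An uncertainty principle for cyclic groups of prime order," *Math. Res. Lett.*, 12, 2005.
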